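\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\allowdisplaybreaks
\title[Asymptotics of empirical measures in the SRW distance]{First-order asymptotics of empirical measures in the subspace robust Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider the worst-case mean squared error of the $n$-sample empirical measure in the $k$-dimensional subspace robust Wasserstein distance, over all laws on a Hilbert space with $q$-th moment at most one. For $k=o(\log n)$, uniformly in $q\ge2$, it equals $(1+o(1))\max\{k\Delta(n),2n^{-(q-2)/q}\}$, where $\Delta(n)$ is the value of a packing problem for ellipsoids. We also prove that $0.2068<\Delta(n)\log n<0.3186$ for large $n$.
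\end{abstract}
\keywords{subspace robust Wasserstein distance; empirical measure; packing; pretty good measurement}
\subjclass[2020]{60B10, 60B11, 62R20, 52C17}
\maketitle

\section{Introduction}
\subsection{Background}
Let $X_1,\dots,X_n$ be independent samples from a probability measure $\mu$ on a real, separable, infinite-dimensional Hilbert space $\HH$. We ask how well $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ approximates $\mu$. In the Wasserstein distance $W_2$ the answer deteriorates with the dimension \cite{Dudley,Fournier,Lei}, and on $\HH$ a moment bound alone gives no rate.

Paty and Cuturi \cite{Paty} proposed to charge a transport plan only for its worst $k$-dimensional projection. Their \textbf{subspace robust Wasserstein (SRW) distance} is given by
\[
S_k^2(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\ \sup_{\dim E=k}\int\|P_E(x-y)\|^2\,d\gamma(x,y),
\]
where $\Pi(\mu,\nu)$ is the set of couplings and $P_E$ is the orthogonal projection onto the subspace $E$. For $q\geq2$, let $\mathcal P_q$ be the set of laws on $\HH$ with $\int\|x\|^q\,d\mu\le1$, and put
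\[
\Err_{k,q}(n)=\sup_{\mu\in\mathcal P_q}\E S_k^2(\mu,\mu_n).
\]
Vasan \cite[Theorem 1.1]{Vasan} showed that this quantity tends to zero. For $q>2$ and $n\ge3$,
\begin{equation}\label{old}
c\,\frac{\min\{k,\log n\}}{\log n}\le\Err_{k,q}(n)\le C_q\,\frac{\min\{k,\log n\}\,\log\log n}{\log n}.
\end{equation}
This leaves open the order in $n$, the dependence on $q$, and the leading constant.

\subsection{Contribution}
We determine $\Err_{k,q}(n)$ up to universal constants for all $n,k,q$. In particular, neither $\log\log n$ nor $C_q$ is needed in the logarithmic term of \eqref{old}. For $k=o(\log n)$ we identify $\Err_{k,q}(n)$, up to a factor $1+o(1)$ that is uniform in $q\geq 2$, in terms of a deterministic packing problem for ellipsoids. We then bound the value of that problem from both sides. Our upper constant cannot be lowered by $0.1\%$ without implying an exponential improvement of the Cohn--Elkies bound for sphere packings. We do not prove that $\Err_{k,q}(n)\log n$ converges.

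The packing bound adapts an idea of Alrabiah and Guruswami \cite{AG}. They bound binary codes by decoding a classical--quantum channel with the pretty good measurement \cite{HW} and applying a strong converse \cite{Winter}. We use Gaussian states, chosen separately for each group of axes of the ellipsoid. For round spheres, the classical bound of \cite{KL} was improved in \cite[Chapter 2]{OpenAI}, and the exact linear programming exponent was found in \cite{Salmon}; we claim nothing new in that case. What is needed here is a bound valid for all ellipsoids at once.

\subsection{Main result}
Let $B$ be the closed unit ball of $\HH$. For an operator $A\succeq0$ write $\|x\|_A^2=\langle Ax,x\rangle$. For $n\ge2$ define
\[
\Delta(n)=\sup\Big\{\min_{i\ne j}\|x_i-x_j\|_A^2:\ x_1,\dots,x_n\in B,\ A\succeq0,\ \Tr A\le1\Big\}.
\]
Thus $\Delta(n)$ is the best squared separation of $n$ points in an ellipsoid whose squared semiaxes have sum at most one.

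\begin{theorem}\label{main}
\textup{(a)} For every $\eps>0$ there is $c>0$ such that, for all $q\ge2$ and all integers $n,k$ with $1\le k\le c\log n$,
\[
1-\eps\le\frac{\Err_{k,q}(n)}{\max\{k\Delta(n),\,2n^{-(q-2)/q}\}}\le1+\eps .
\]
\textup{(b)} We have
\[
0.2068<\liminf_{n\to\infty}\Delta(n)\log n\le\limsup_{n\to\infty}\Delta(n)\log n\le\frac{\sqrt3}{2e}=0.31859\ldots
\]
\end{theorem}

\begin{corollary}\label{cor}
\textup{(i)} For all $q\ge2$, $k\ge1$ and $n\ge3$, with universal implied constants,
\[
\Err_{k,q}(n)\asymp\frac{\min\{k,\log n\}}{\log n}+n^{-(q-2)/q}.
\]
\textup{(ii)} For each $q>2$ there is $n_0(q)$ such that, for $n\ge n_0(q)$ and $1\le k\le2\log n$,
\[
0.2068\,\frac{k}{\log n}\le\Err_{k,q}(n)\le0.3186\,\frac{k}{\log n}.
\]
\end{corollary}

\begin{remark}
For fixed $k$, with $q$ allowed to depend on $n$, the order $1/\log n$ holds exactly when $(q-2)/q\ge(\log\log n-O(1))/\log n$. All our upper bounds also hold on $\R^d$, by isometric embedding \cite[Proposition 2.2]{Vasan}.
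\end{remark}

\subsection{Some definitions and notations}
\begin{itemize}
\item Logarithms are natural. The letter $C$ denotes universal constants, and $C_\eps$ denotes constants depending only on $\eps$. Both may change from line to line.
\item $M_2(\mu)=\int\|x\|^2\,d\mu$ and $\Sigma_\mu=\int x\otimes x\,d\mu$. All measures have $M_2<\infty$.
\item $P_\#\mu$ is the pushforward of $\mu$ by $P$, and $\nu_N$ is the empirical measure of $N$ independent samples from $\nu$.
\item $\Delta(t)=\Delta(\lceil t\rceil)$ for real $t\ge2$. This function is nonincreasing and at most $4$.
\end{itemize}

\subsection{Idea of proof of Theorem \ref{main}}
\begin{itemize}
\item \textbf{Upper bound in (b).} Given a separated set, we couple two uniform points $X,Y$ of it so that $\E\|X-Y\|_A^2$ is slightly below the squared separation. Then $X=Y$ with probability bounded below. A dimension count shows that this is impossible if the set is too large.
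\item \textbf{Upper bound in (a).} By duality, $S_1^2$ is the largest transport cost among the seminorms $\|\cdot\|_A$. For measures on $B$, Hall's condition for transport at squared distance $\Delta(M)$ only has to be checked on unions of $M$ balls. These obey a uniform law of large numbers for a suitable $M=n^{1-o(1)}$. Unbounded measures are split into thin shells.
\item \textbf{Lower bounds.} A sample misses most points of a separated set of size much larger than $n$. It also usually misses a distant atom of mass much smaller than $1/n$. These examples give the two terms in (a).
\end{itemize}

\subsection{Organization of this paper}
Section \ref{prelim} contains preliminaries and the lower bound in (b). Sections \ref{packing} and \ref{upper} prove the upper bounds in (b) and (a). Section \ref{lower} proves the lower bound in (a) and Corollary \ref{cor}. Section \ref{refine} discusses the remaining gap.

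\section{Some useful preliminary results}\label{prelim}
\subsection{Some results on the SRW distance}
The following facts are known.

\begin{lemma}\label{facts}
\begin{enumerate}
\item $S_k$ satisfies the triangle inequality and is nondecreasing in $k$. Moreover $S_k^2\le kS_1^2$ and $\E S_k^2(\mu,\mu_n)\le2M_2(\mu)$.
\item $S_1^2(\mu,P_\#\mu)\le\|(I-P)\Sigma_\mu(I-P)\|_{\rm op}$ for every orthogonal projection $P$.
\item If $0\preceq A\preceq I$ and $\Tr A\le k$, then $S_k^2(\mu,\nu)\ge\inf_{\gamma\in\Pi(\mu,\nu)}\int\|x-y\|_A^2\,d\gamma$.
\item On $\R^d$, $S_1^2(\mu,\nu)=\max_{A\succeq0,\,\Tr A=1}\inf_{\gamma\in\Pi(\mu,\nu)}\int\|x-y\|_A^2\,d\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The triangle inequality follows by gluing couplings, and the last bound in (1) by using the independent coupling. The rest of (1) and (2) is \cite[Lemmas 2.1 and 2.3]{Vasan}. For (3), put $V=\int(x-y)\otimes(x-y)\,d\gamma$. Then $\Tr(AV)$ is at most the sum of the $k$ largest eigenvalues of $V$, which is $\sup_E\Tr(P_EV)$. Part (4) is \cite[Theorem 1]{Paty}.
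\end{proof}

\begin{lemma}\label{mixture}
Let $\mu=\sum_jw_j\nu^j$ be a finite mixture of probability measures with $nw_j\ge\Theta>0$ for all $j$. Suppose that $\E S_k^2(\nu^j,\nu^j_N)\le\beta_j$ for all integers $N\ge nw_j/2$. Then
\[
\E S_k^2(\mu,\mu_n)\le\sum_jw_j\beta_j+6M_2(\mu)/\sqrt\Theta .
\]
\end{lemma}
\begin{proof}
Generate each sample by first drawing a label $j$. Then $\mu_n=\sum_j\hat w_j\hat\nu^j$, where, given the labels, $\hat\nu^j$ is an empirical measure of $\nu^j$ with $n\hat w_j$ samples. Transport mass $\min\{w_j,\hat w_j\}$ from $\nu^j$ to $\hat\nu^j$ almost optimally. Couple the remainder arbitrarily and use $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. This gives
\begin{multline*}
S_k^2(\mu,\mu_n)\le\sum_{j:\hat w_j>0}w_jS_k^2(\nu^j,\hat\nu^j)\\
+2\sum_j\big[(w_j-\hat w_j)_+M_2(\nu^j)+(\hat w_j-w_j)_+M_2(\hat\nu^j)\big].
\end{multline*}
Since $\E|\hat w_j-w_j|\le\sqrt{w_j/n}\le w_j/\sqrt\Theta$, the second line has mean at most $2M_2(\mu)/\sqrt\Theta$. The event $\hat w_j<w_j/2$ has probability at most $2/\sqrt\Theta$. Given the labels, the mean of $S_k^2(\nu^j,\hat\nu^j)$ is at most $2M_2(\nu^j)$ on this event and at most $\beta_j$ off it. Summing gives the claim.
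\end{proof}

\subsection{Some results on packings}
The next lemma is the greedy bound of Chabauty, Shannon and Wyner; see \cite{Shannon}.

\begin{lemma}\label{greedy}
Let $g=-\log0.4224=0.86180\ldots$ and $d(N)=1+\lceil2\log N/g\rceil$ for $N\ge2$. There are $N$ unit vectors in $\R^{d(N)}$ with pairwise squared distances at least $0.48$.
\end{lemma}
\begin{proof}
On the unit sphere of $\R^d$, the cap $\{x_1>0.76\}$ has normalized measure
\[
\frac{\int_0^{s}u^{d-2}(1-u^2)^{-1/2}\,du}{2\int_0^1u^{d-2}(1-u^2)^{-1/2}\,du}\le s^{d-1},\qquad s^2=1-0.76^2=e^{-g},
\]
as the substitution $u\mapsto su$ shows. The caps around a maximal set with pairwise inner products at most $0.76$ cover the sphere. So this set has at least $e^{g(d-1)/2}$ points.
\end{proof}

Taking $A=I/d(N)$ on $\R^{d(N)}$ gives $\Delta(N)\ge0.48/d(N)$. Since $0.24g=0.20683\ldots$, this proves the lower bound in Theorem \ref{main}(b).

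\begin{lemma}\label{subadd}
For $s,t\ge2$ we have $\Delta(st)^{-1/2}\le\Delta(s)^{-1/2}+\Delta(t)^{-1/2}$.
\end{lemma}
\begin{proof}
For $i=1,2$, let $\CC_i\subset B$ have pairwise $\|\cdot\|_{A_i}$-distances at least $\delta_i>0$, where $\Tr A_i\le1$. Put $\delta=(\delta_1^{-1}+\delta_2^{-1})^{-1}$ and $w_i=\delta/\delta_i$, so that $w_1+w_2=1$. The set $\sqrt{w_1}\CC_1\times\sqrt{w_2}\CC_2$ lies in the unit ball of $\HH\oplus\HH\cong\HH$. For $A=w_1A_1\oplus w_2A_2$, its pairwise distances are at least $\min_iw_i\delta_i=\delta$. Finally, $\lceil st\rceil\le\lceil s\rceil\lceil t\rceil$.
\end{proof}

\subsection{Gaussian states}\label{states}
We recall some standard facts about the harmonic oscillator. A \emph{state} is a positive operator $\rho$ of trace one on complex $L^2(\R^m)$. The \emph{mean} of an operator $Z$ in $\rho$ is $\Tr(Z\rho)$. If a self-adjoint $L$ has an orthonormal eigenbasis $(f_l)$, its \emph{distribution} in $\rho$ gives mass $\langle f_l,\rho f_l\rangle$ to the $l$-th eigenvalue.

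Let $Q_j$ be multiplication by the $j$-th variable, and let $P_j=-2\mathrm i\,\partial_j$. Then $[Q_j,P_l]=2\mathrm i\,\delta_{jl}$. For $z\ge1$ put
\begin{align*}
J(z)&=\int_0^1\log\frac{z^2-u^2}{1-u^2}\,du\\
&=(z+1)\log(z+1)-(z-1)\log(z-1)-\log4 .
\end{align*}

Let $m=1$ and $s>1$. The operator $s^{-1/2}Q^2+s^{1/2}P^2$ has eigenvalues $4l+2$, $l\ge0$, with an eigenbasis of rescaled Hermite functions. In the $l$-th eigenfunction, $Q$ and $P$ have mean zero, and each of the two summands has mean $2l+1$. Let $\sigma_s$ be the state with these eigenfunctions and eigenvalues $(1-\zeta)\zeta^l$, where $\zeta=(\sqrt s-1)/(\sqrt s+1)$. Summing geometric series shows that $Q^2$, $P^2$ and $-\log\sigma_s$ have means $s$, $1$ and $\frac12J(\sqrt s)$ in $\sigma_s$.

For a real symmetric $m\times m$ matrix $\Gamma\succ I$ with eigenvalues $s_j$, let $\sigma_\Gamma=\bigotimes_j\sigma_{s_j}$, taken along an orthonormal eigenbasis of $\Gamma$. It has the following properties.
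\begin{itemize}
\item[(G1)] In $\sigma_\Gamma$, the operators $Q_j$, $P_j$, $Q_jQ_l$, $P_jP_l$ have means $0$, $0$, $\Gamma_{jl}$, $\delta_{jl}$.
\item[(G2)] $-\log\sigma_\Gamma=\text{const}+\sum F_{jl}Q_jQ_l+\sum F'_{jl}P_jP_l$ for real matrices $F,F'\succeq0$.
\item[(G3)] The mean of $-\log\sigma_\Gamma$ in $\sigma_\Gamma$ is
\[
H(\Gamma)=\frac12\int_0^1\log\frac{\det(\Gamma-u^2I)}{(1-u^2)^m}\,du .
\]
\end{itemize}
The state $\sigma_\Gamma$ is injective, and by Mehler's formula its kernel is a Schwartz function. Both properties pass to translates, finite tensor products and finite averages. For all such states the eigenvectors are Schwartz functions, and products with polynomials in the $Q_j,P_j$ are trace class. This justifies the trace computations below.

\section{Proof of upper bound in Theorem \ref{main}(b)}\label{packing}
Put $\kappa_0=\sqrt3/(2e)$. Call a function $h$ on $[-1,1]$ \emph{admissible} if
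\[
h(u)=\sum_{j=1}^m\frac{v_j^2}{s_j-u^2}\qquad\text{for some }m\geq1,\ v_j\in\R,\ s_j>1 .
\]
With the arcsine law $d\omega(u)=du/(\pi\sqrt{1-u^2})$ on $(-1,1)$, define
\[
T(h)=\int\frac{d\omega}{1+h},\qquad R(h)=\frac12\int_0^1\log(1+h(u))\,du .
\]
The main step is the following coupling, constructed in Part I. Part II chooses the functions $h$, and Part III deduces the packing bound.

\begin{proposition}\label{coupling}
For every finite set $\mathcal F$ of admissible functions there is a constant $K$ with the following property. Partition $\{1,\dots,D\}$ into blocks $I_b$ of sizes $d_b$, and choose $h_b\in\mathcal F$ for each block. Let $\CC\subset\R^D$ be a nonempty finite set with $\sum_{i\in I_b}x_i^2\le d_b$ for all $x\in\CC$ and all $b$. Then there are random vectors $X,Y$, each uniform on $\CC$, such that for all $b$ and all $w>0$,
\begin{align}
\E\sum_{i\in I_b}(X_i-Y_i)^2&\le2T(h_b)\,d_b,\label{close}\\
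\mathbb P(X=Y)&\le\frac{KD}{w^2}+\frac2{|\CC|}\exp\Big(2w+\sum_bd_bR(h_b)\Big).\label{converse}
\end{align}
\end{proposition}

\subsection{Part I: Proof of Proposition \ref{coupling}}
\begin{proof}
\emph{Step 1: the coupling.} Fix a representation of each member of $\mathcal F$. Thus
\[
h_b(u)=v_b^\top(\Gamma_b-u^2I)^{-1}v_b
\]
for a vector $v_b$ and a diagonal matrix $\Gamma_b\succ I$. For $z\in\R$, let $\rho_{b,z}$ be $\sigma_{\Gamma_b}$ conjugated by the translation by $zv_b$. By (G1), in this state $Q=(Q_j)$ has mean $zv_b$ and second moment matrix $\Gamma_b+z^2v_bv_b^\top$, while $P=(P_j)$ has mean $0$ and second moment matrix $I$. With $N=|\CC|$, put
\[
\rho_x=\bigotimes_b\bigotimes_{i\in I_b}\rho_{b,x_i}\quad(x\in\CC),\qquad\bar\rho=\frac1N\sum_{x\in\CC}\rho_x .
\]
Let $(e_j)$ be an orthonormal eigenbasis of $\bar\rho$, with eigenvalues $p_j>0$. Matrix entries of operators will refer to this basis. The matrices
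\[
(M_x)_{jl}=\frac{(\rho_x)_{jl}}{N\sqrt{p_jp_l}}
\]
are positive semidefinite and sum to the identity. So they define operators $0\preceq M_x\preceq I$ with $\sum_xM_x=I$. This is the pretty good measurement. Set
\begin{equation}\label{law}
\mathbb P(X=x,Y=y)=\frac1N\Tr(\rho_xM_y)=\frac1{N^2}\sum_{j,l}\frac{(\rho_x)_{jl}(\rho_y)_{lj}}{\sqrt{p_jp_l}} .
\end{equation}
For $x=y$ the terms of the series are nonnegative with a finite sum, so by Cauchy--Schwarz the series always converges absolutely. The numbers \eqref{law} are nonnegative and symmetric in $x,y$, and their sum over $y$ is $1/N$. Hence $X$ and $Y$ are uniform.

\emph{Step 2: proof of \eqref{close}.} Fix $i\in I_b$ and drop the index $b$. Put $\lambda_i=\E X_i^2$ and $V=\frac1N\sum_xx_i\rho_x$. We use an integral representation familiar from the theory of monotone metrics \cite{Petz}:
\[
\frac1{\sqrt{p_jp_l}}=\int\frac{d\omega(u)}{p_{jl}(u)},\qquad p_{jl}(u)=\frac{1+u}2p_j+\frac{1-u}2p_l .
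\]
Together with \eqref{law} it gives
\begin{equation}\label{corr}
\E X_iY_i=\sum_{j,l}\frac{|V_{jl}|^2}{\sqrt{p_jp_l}}=\int\sum_{j,l}\frac{|V_{jl}|^2}{p_{jl}(u)}\,d\omega(u).
\end{equation}
Fix $u$ and a real vector $\alpha$. Let $Z=\alpha\cdot Q-\mathrm iu\,\alpha\cdot P$, acting on the $i$-th tensor factor. Summing the inequalities $|V_{jl}|^2/p_{jl}\ge2\operatorname{Re}(\overline{V_{jl}}Z_{jl})-p_{jl}|Z_{jl}|^2$ gives
\[
\sum_{j,l}\frac{|V_{jl}|^2}{p_{jl}(u)}\ge2\operatorname{Re}\Tr(ZV)-\Tr\Big[\Big(\frac{1+u}2ZZ^*+\frac{1-u}2Z^*Z\Big)\bar\rho\Big].
\]
Here $\Tr(ZV)=\lambda_i\,\alpha\cdot v$. By the commutation relation,
\[
\frac{1+u}2ZZ^*+\frac{1-u}2Z^*Z=(\alpha\cdot Q)^2+u^2(\alpha\cdot P)^2-2u^2|\alpha|^2 ,
\]
and the mean of this operator in $\bar\rho$ is $\alpha^\top(\Gamma-u^2I)\alpha+\lambda_i(\alpha\cdot v)^2$. Therefore
\[
\lambda_i-\sum_{j,l}\frac{|V_{jl}|^2}{p_{jl}(u)}\le\lambda_i(1-\alpha\cdot v)^2+\alpha^\top(\Gamma-u^2I)\alpha .
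\]
For $\alpha=(\Gamma-u^2I)^{-1}v/(1+h(u))$, the right side equals $(\lambda_i+h(u))/(1+h(u))^2$. By \eqref{corr},
\[
\tfrac12\E(X_i-Y_i)^2=\lambda_i-\E X_iY_i\le\int\frac{\lambda_i+h}{(1+h)^2}\,d\omega .
\]
Summing over $i\in I_b$ and using $\sum_{i\in I_b}\lambda_i\le d_b$ proves \eqref{close}.

\emph{Step 3: proof of \eqref{converse}.} This is a strong converse in the manner of \cite{Winter}. Put $\Gamma_b'=\Gamma_b+v_bv_b^\top$ and
\[
\sigma=\bigotimes_b\sigma_{\Gamma_b'}^{\otimes d_b},\qquad H_0=\sum_bd_bH(\Gamma_b),\qquad H_1=\sum_bd_bH(\Gamma_b').
\]
Since $\det(\Gamma'_b-u^2I)=(1+h_b(u))\det(\Gamma_b-u^2I)$, property (G3) gives
\[
H_1-H_0=\sum_bd_bR(h_b).
\]

Let $F_b$ be the matrix $F$ in (G2) for $\Gamma_b'$. Comparing second moments, we see that $-\log\sigma_{\Gamma'_b}$ has mean $H(\Gamma'_b)+(z^2-1)v_b^\top F_bv_b$ in $\rho_{b,z}$. Undoing the translation adds $2z\,v_b^\top F_bQ$ and a constant to this operator. So its variance in $\rho_{b,z}$ is at most $K_0(1+z^2)$, with $K_0$ depending only on $\mathcal F$.

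The distribution of $-\log\sigma$ in $\rho_x$ is the convolution of these distributions. By the hypothesis on $\CC$, it has mean at most $H_1$ and variance at most $2K_0D$. Let $\Pi$ be the spectral projection of $\sigma$ for the eigenvalues at least $e^{-H_1-w}$, and let $\Pi^\perp=I-\Pi$. From $\Tr\sigma=1$ and Chebyshev's inequality,
\[
\Tr\Pi\le e^{H_1+w},\qquad\Tr(\Pi^\perp\rho_x)\le2K_0D/w^2 .
\]
Likewise, after enlarging $K_0$, the operator $-\log\rho_x$ has mean $H_0$ and variance at most $K_0D$ in $\rho_x$. So $\rho_x=\rho_x'+\rho_x''$, where $0\preceq\rho_x'\preceq e^{w-H_0}I$, $\rho_x''\succeq0$ and $\Tr\rho_x''\le K_0D/w^2$. Using $\rho_x'\preceq2\Pi\rho_x'\Pi+2\Pi^\perp\rho_x'\Pi^\perp$, we obtain
\[
\Tr(\rho_xM_x)\le2e^{w-H_0}\Tr(\Pi M_x)+5K_0D/w^2 .
\]
Average over $x$ and use $\sum_xM_x=I$. This proves \eqref{converse} with $K=5K_0$.
\end{proof}

\subsection{Part II: Choice of admissible functions}
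\begin{lemma}\label{choice}
Let $\kappa>\kappa_0$ and $0<t_0<1$. There is a finite set $\mathcal F\ni0$ of admissible functions such that, for each $t\ge t_0$, some $h\in\mathcal F$ satisfies $T(h)\le t$ and $2tR(h)\le\kappa$.
\end{lemma}
\begin{proof}
Let $0<\phi<\pi/2$ and $z=1/\sin\phi$. Put $z_i=1+i(z^2-1)/(2m)$ and define $h_m$ by
\[
1+h_m(u)=\prod_{j=1}^m\frac{z_{2j}-u^2}{z_{2j-1}-u^2}.
\]
In the partial fraction expansion, the coefficient of $(z_{2j-1}-u^2)^{-1}$ is
\[
\prod_l(z_{2l}-z_{2j-1})\Big/\prod_{l\ne j}(z_{2l-1}-z_{2j-1})>0 .
\]
So $h_m$ is admissible. Now $\log(1+h_m(u))$ is the integral of $(s-u^2)^{-1}$ over $s\in\bigcup_j[z_{2j-1},z_{2j}]$. For $|u|<1$ it is at most $\log\frac{z^2-u^2}{1-u^2}$ and tends to half of this value. By dominated convergence,
\begin{equation}\label{limits}
T(h_m)\to\frac2\pi\int_0^1\frac{du}{\sqrt{z^2-u^2}}=\frac{2\phi}\pi,\qquad R(h_m)\to\frac14J(1/\sin\phi).
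\end{equation}
We claim that
\begin{equation}\label{calc}
\phi\,J(1/\sin\phi)\le\pi\kappa_0=1.0008\ldots\qquad(0<\phi\le\pi/2).
\end{equation}

Since $J'(z)=\log\frac{z+1}{z-1}$, the derivative of $J(1/\sin\phi)+2\log\phi$ is
\[
\frac2\phi-\frac{2}{\sin\phi\tan\phi}\int_0^\phi\sec u\,du .
\]
It is nonnegative, by Chebyshev's integral inequality for the decreasing function $\cos$ and the increasing function $\sec^2$ on $[0,\phi]$. As $J(2)=\log(27/4)$, for $\phi\le\pi/6$ we get
\[
\phi\,J(1/\sin\phi)\le2\phi\log\frac{\sqrt3\,\pi}{4\phi}\le\frac{\sqrt3\,\pi}{2e}.
\]
For larger $\phi$, bound the concave function $J$ by its tangents at $2$ and $\sqrt2$:
\[
J(z)\le z\log3-\log\tfrac43,\qquad J(z)\le2z\log(1+\sqrt2)-\log4 .
\]
Both resulting bounds on $\phi J(1/\sin\phi)$ are convex in $\phi$, because $\phi/\sin\phi$ is convex. The first equals $0.9998\ldots$ at $\pi/6$ and $0.9943\ldots$ at $\pi/4$. The second equals $0.869\ldots$ at $\pi/4$ and $0.591\ldots$ at $\pi/2$. This proves \eqref{calc}.

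Given $t\in[t_0,1]$, choose $t'\in(0,t)$ with $\kappa_0t/t'<\kappa$, and take $\phi=\pi t'/2$. By \eqref{limits} and \eqref{calc}, $T(h_m)<t$ and $2tR(h_m)<\kappa$ for some $m$. These inequalities persist in a neighbourhood of $t$, so finitely many functions serve all of $[t_0,1]$. For $t\ge1$ take $h=0$.
\end{proof}

\subsection{Part III: The packing bound}
\begin{proof}[Proof of the upper bound in Theorem \ref{main}(b)]
Fix $\kappa\in(\kappa_0,1)$ and $\eps\in(0,1/10)$. Take $\mathcal F$ from Lemma \ref{choice} with $t_0=\kappa^2/32$. Let $A\succeq0$ with $\Tr A\le1$, and let $\CC\subset B$ be a finite set of at least two points with pairwise $\|\cdot\|_A$-distances at least $\delta$. Put $\theta=(1-6\eps)\delta^2$. We show that, as $\delta\to0$,
\begin{equation}\label{pack}
\log|\CC|\le(1+\eps)\kappa/\theta+O(\delta^{-3/2}),
\end{equation}
with implied constants depending only on $\kappa$ and $\eps$. Taking $\delta^2=\kappa'/\log n$ then shows that $\Delta(n)\le\kappa'/\log n$ for large $n$, whenever $\kappa'>(1+\eps)\kappa/(1-6\eps)$. This suffices.

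Use coordinates in which $A$ is diagonal, with entries $a_i$. Retain the $D\le1/(\eps\delta^2)$ coordinates with $a_i>\eps\delta^2$. The others contribute at most $4\eps\delta^2$ to $\|x-y\|_A^2$, so the retained coordinates distinguish the points of $\CC$. Group them into the nonempty blocks of the form
\[
I_b=\{i:\bar a_b/(1+\eps)<a_i\le\bar a_b\},\qquad\bar a_b=(1+\eps)^{-b}.
\]
There are $\ell=O(\log(1/\delta))$ blocks, and their sizes satisfy $\sum_b\bar a_bd_b\le1+\eps$.

For $x\in\CC$, round each $\sum_{i\in I_b}x_i^2$ up to a positive multiple $m_b$ of $\eps/\ell$. There are at most $(1+\ell/\eps)^\ell$ outcomes. Hence some $\CC_1\subset\CC$ with $\log|\CC_1|\ge\log|\CC|-O(\delta^{-1})$ has a common outcome $(m_b)$, and $\sum_bm_b\le1+\eps$. Put $t_b=\theta d_b/(2m_b)$. We treat two kinds of blocks.
\begin{itemize}
\item If $t_b\ge t_0$, choose $h_b\in\mathcal F$ with $T(h_b)\le t_b$ and $d_bR(h_b)\le\kappa d_b/(2t_b)=\kappa m_b/\theta$.
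\item If $t_b<t_0$, set $h_b=0$. By the volume bound, the ball of radius $\sqrt{m_b}$ in $\R^{d_b}$ can be partitioned into at most $(1+4/\sqrt{2t_b})^{d_b}$ cells of squared diameter at most $\theta d_b$. By the choice of $t_0$, this number is at most $\exp(\kappa m_b/\theta)$.
\end{itemize}
Choose $\CC_2\subset\CC_1$ that lies in a single cell in each block of the second kind and satisfies
\begin{equation}\label{pigeon}
\log|\CC_2|\ge\log|\CC_1|-\sum_{b:\,t_b<t_0}\kappa m_b/\theta .
\end{equation}

Apply Proposition \ref{coupling} to the retained coordinates of $\CC_2$, with block $b$ multiplied by $\sqrt{d_b/m_b}$. We obtain $X,Y$ uniform on $\CC_2$. In the original scale, $\E\sum_{i\in I_b}(X_i-Y_i)^2\le\theta d_b$ for every $b$. This follows from \eqref{close} for blocks of the first kind, and from the cell diameter for the others. Thus
\[
\delta^2\,\mathbb P(X\ne Y)\le\E\|X-Y\|_A^2\le(1+\eps)\theta+4\eps\delta^2\le(1-\eps)\delta^2,
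\]
so $\mathbb P(X=Y)\ge\eps$. Take $w=\delta^{-3/2}$ in \eqref{converse}. For small $\delta$ we have $KD/w^2\le\eps/2$, and therefore
\[
\log|\CC_2|\le\log(4/\eps)+2\delta^{-3/2}+\sum_{b:\,t_b\ge t_0}\kappa m_b/\theta .
\]
With \eqref{pigeon}, this proves \eqref{pack}.
\end{proof}

\begin{corollary}\label{regular}
We have $C^{-1}\le\Delta(t)\log t\le C$ for $t\ge2$. For each $\eps>0$ there is $\tau\in(0,1/4)$ such that, for all large $n$,
\[
\Delta(n^{1-2\tau})\le(1+\eps)\Delta(n),\qquad\Delta(n^{1+2\tau})\ge(1-\eps)\Delta(n).
\]
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{main}(b). For $f=\Delta^{-1/2}$, Lemma \ref{subadd} and monotonicity then give $|f(n^{1\pm2\tau})-f(n)|\le f(n^{2\tau})\le C\sqrt\tau f(n)$ for large $n$.
\end{proof}

\section{Proof of upper bound in Theorem \ref{main}(a)}\label{upper}
We prove the bounded case in Part I and extend it to $\mathcal P_q$ in Part II.

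\begin{proposition}\label{ball}
As $n\to\infty$, $\E S_1^2(\nu,\nu_n)\le(1+o(1))\Delta(n)$, uniformly over probability measures $\nu$ on $B$.
\end{proposition}

\subsection{Part I: Proof of Proposition \ref{ball}}
\begin{proof}
Let $d=\lceil\log^2n\rceil$ and $M=\lfloor n/\log^9n\rfloor$. As in \cite{Vasan}, let $P$ project onto $d$ leading eigenvectors of $\Sigma_\nu$. Since $\Tr\Sigma_\nu\le1$, Lemma \ref{facts}(2) gives $S_1^2(\nu,P_\#\nu)\le1/d$ and
\[
\E S_1^2(\nu_n,P_\#\nu_n)\le1/d+\E\|\Sigma_{\nu_n}-\Sigma_\nu\|_{\rm HS}\le1/d+n^{-1/2}.
\]
Both errors are $o(\Delta(n))$. By the triangle inequality, we may assume that $\nu$ is supported in the unit ball of $\R^d$.

Let $\mathcal U$ consist of the unions of at most $M$ sets $\{f\le0\}$, where $f$ is a polynomial of degree at most two on $\R^d$. The sets $\{f\le0\}$ have VC dimension at most $(d+1)^2$. By Sauer's lemma, $\mathcal U$ induces at most $(n+1)^{M(d+1)^2}$ subsets on any $n$ points. For $\xi=\sup_{U\in\mathcal U}|\nu_n(U)-\nu(U)|$, the Vapnik--Chervonenkis inequality \cite[Chapters 3 and 4]{DL} gives
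\[
\E\xi\le C\sqrt{M(d+1)^2\log(n+1)/n}=O(\log^{-2}n).
\]

Fix the sample and any $A\succeq0$ of trace one, and let $\delta^2=\Delta(M)$. For a set $F$ of sample points, let $F^\delta$ be its closed $\delta$-neighbourhood for $\|\cdot\|_A$. Take a maximal $F_0\subset F$ with pairwise distances greater than $\delta$. By the definition of $\Delta$ we have $|F_0|<M$, so $F_0^\delta\in\mathcal U$. Also $F\subset F_0^\delta\subset F^\delta$. Hence
\[
\nu_n(F)\le\nu(F^\delta)+\xi\qquad\text{for every }F .
\]
Strassen's theorem \cite[Theorem 1.27]{Villani} states that the infimum of $\gamma\{\|x-y\|_A>\delta\}$ over $\gamma\in\Pi(\nu_n,\nu)$ equals $\sup_F[\nu_n(F)-\nu(F^\delta)]$. Since $\|x-y\|_A^2\le4$ on the ball,
\[
\inf_\gamma\int\|x-y\|_A^2\,d\gamma\le\Delta(M)+4\xi .
\]
The right side does not depend on $A$, so it bounds $S_1^2(\nu,\nu_n)$ by Lemma \ref{facts}(4). Finally, $\Delta(M)=(1+o(1))\Delta(n)$ by Corollary \ref{regular}.
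\end{proof}

\subsection{Part II: Measures with a bounded moment}
From now on we write
\[
\eta=\frac{q-2}q\in[0,1),\qquad\Lambda=\max\{k\Delta(n),2n^{-\eta}\}\ge\frac{k}{C\log n}.
\]
The condition $1\le k\le c\log n$ forces $n\ge e^{1/c}$. So we may assume that $n$ is large in terms of $\eps$. No threshold below depends on $q$, $k$ or $\mu$.

\begin{proof}[Proof of the upper bound in Theorem \ref{main}(a)]
Fix $\eps\in(0,1)$, take $\tau$ from Corollary \ref{regular}, and let $\mu\in\mathcal P_q$. It suffices to show that $\E S_k^2(\mu,\mu_n)\le(1+C\eps)\Lambda$.

We decompose into shells, as in \cite{Fournier,Lei}, but with ratio close to one. Put $r_j=\eps(1+\eps)^j$, and let $\ell\le C_\eps\log n$ be the first index with $r_\ell\ge\sqrt n$. Define
\begin{gather*}
\Omega_0=\{\|x\|\le r_0\},\qquad\Omega_{\ell+1}=\{\|x\|>r_\ell\},\\
\Omega_j=\{r_{j-1}<\|x\|\le r_j\}\quad(1\le j\le\ell),
\end{gather*}
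and $p_j=\mu(\Omega_j)$. Let $r(x)=r_j$ on $\Omega_j$ for $j\le\ell$, and $r(x)=\|x\|$ on $\Omega_{\ell+1}$. Since $r(x)\le(1+\eps)\|x\|+\eps$, we have $\|r\|_{L^q(\mu)}\le1+2\eps$.

Put $\Theta=\log^4n$, and call a shell \emph{heavy} if $np_j\ge2\Theta$. The last shell is not heavy, because $p_{\ell+1}\le1/n$. Define
\[
\psi(t)=\begin{cases}2,&t<2\Theta,\\ \min\{2,(1+\eps)k\Delta(t/4)\},&t\ge2\Theta.\end{cases}
\]
We apply Lemma \ref{mixture}. Each heavy shell gives a component $\mu(\,\cdot\,|\Omega_j)$ of weight $(1-\Theta/n)p_j\ge p_j/2$. By Proposition \ref{ball} and Lemma \ref{facts}(1), we may take $\beta_j=r_j^2\psi(np_j)$ for it. The rest of $\mu$ forms one more component, of weight at least $\Theta/n$, for which we take $\beta$ to be twice its second moment. We obtain
\begin{equation}\label{shells}
\E S_k^2(\mu,\mu_n)\le\sum_{j=0}^{\ell+1}\psi(np_j)\int_{\Omega_j}r^2\,d\mu+\frac{2\Theta}n+\frac6{\sqrt\Theta}.
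\end{equation}
The last two terms add up to at most $\eps\Lambda$.

Let $m_j=\int_{\Omega_j}r^q\,d\mu$. H\"older's inequality gives
\begin{equation}\label{holder}
\int_{\Omega_j}r^2\,d\mu\le m_j^{1-\eta}p_j^\eta,\qquad\sum_jm_j^{1-\eta}\le(\ell+2)^\eta(1+2\eps)^2 .
\end{equation}
By Corollary \ref{regular},
\begin{equation}\label{bulk}
\psi(np)\le(1+\eps)^2\Lambda\qquad\text{if }p\ge n^{-\tau}.
\end{equation}

\emph{Case 1: $\eta>(\log n)^{-1/2}$.} By \eqref{bulk}, the shells with $p_j\ge n^{-\tau}$ contribute at most $(1+\eps)^2(1+2\eps)^2\Lambda$ to \eqref{shells}. By \eqref{holder}, the others contribute at most $C(\ell+2)e^{-\tau\sqrt{\log n}}\le\eps\Lambda$.

\emph{Case 2: $\eta\le(\log n)^{-1/2}$.} Now $(\ell+2)^\eta$ and $(2\Theta)^\eta$ are at most $1+\eps$. By \eqref{holder} it is enough to prove
\begin{equation}\label{single}
p^\eta\psi(np)\le(1+\eps)^2\Lambda\qquad(0<p\le1).
\end{equation}
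If $(np)^\eta\le1+\eps$, this follows from $\psi\le2$. If $p\ge n^{-\tau}$, it follows from \eqref{bulk}. In the remaining case $np\ge2\Theta$, $\eta\log(np)>\log(1+\eps)$ and $p<n^{-\tau}$. With $L=\eta\log n$ and $s=k/\log n$, we get
\[
p^\eta\psi(np)\le e^{-\tau L}\frac{Ck}{\log(np)}\le C_\eps\,sLe^{-\tau L}\le C_\eps\,se^{-\tau L/2}.
\]
Since $s\le c$, $s\le C\Lambda$ and $e^{-L}\le\Lambda$,
\[
se^{-\tau L/2}=s^{\tau/2}\,s^{1-\tau/2}\,(e^{-L})^{\tau/2}\le Cc^{\tau/2}\Lambda .
\]
So \eqref{single} holds once $c$ is small in terms of $\eps$.
\end{proof}

\section{Proof of lower bound in Theorem \ref{main}(a)}\label{lower}
We start from a standard observation. Let $0\preceq A\preceq I$ with $\Tr A\le k$, and let $\CC\subset B$ be a finite set with pairwise $\|\cdot\|_A$-distances at least $\delta$. The uniform law on $\CC$ lies in $\mathcal P_q$. Any coupling with its empirical measure moves all unsampled points by at least $\delta$. By Lemma \ref{facts}(3),
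\begin{equation}\label{missing}
\Err_{k,q}(n)\ge(1-n/|\CC|)\,\delta^2 .
\end{equation}

\begin{proof}[Proof of the lower bound]
\emph{The term $k\Delta(n)$.} Fix $\eps\in(0,1/4)$ and take $\tau$ from Corollary \ref{regular}. There are $A\succeq0$ with $\Tr A\le1$ and a finite $\CC\subset B$ with $|\CC|\ge n^{1+2\tau}$ whose pairwise squared $\|\cdot\|_A$-distances are at least $\delta^2=(1-2\eps)\Delta(n)$. Write $A=A_1+A_2$, where $A_1$ carries the $k$ largest eigenvalues $a_1,\dots,a_k$. Then $0\preceq kA_2\preceq I$ and $\Tr(kA_2)\le k$.

Put $r^2=\eps\delta^2/16$, and take a maximal subset of $A_1^{1/2}\CC\subset\R^k$ with pairwise distances greater than $2r$. The balls of radius $r$ around its points are disjoint. Comparing support functions shows that they lie in the ellipsoid with squared semiaxes $2(a_i+r^2)$. By volume and the AM--GM inequality, their number is at most
\[
\prod_{i=1}^k\Big(2+\frac{2a_i}{r^2}\Big)^{1/2}\le\Big(2+\frac2{kr^2}\Big)^{k/2}\le\Big(2+\frac{C_\eps\log n}k\Big)^{k/2}\le n^\tau ,
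\]
provided $k\le c\log n$ with $c$ small. Hence some $\CC'\subset\CC$ with $|\CC'|\ge n^{1+\tau}$ has $\|\cdot\|_{A_1}$-diameter at most $4r$. Distinct $x,y\in\CC'$ satisfy $\|x-y\|^2_{kA_2}\ge(1-\eps)k\delta^2$. Now \eqref{missing} gives
\[
\Err_{k,q}(n)\ge(1-n^{-\tau})(1-\eps)(1-2\eps)\,k\Delta(n).
\]

\emph{The term $2n^{-\eta}$.} If $\eta>(\log n)^{-1/2}$, then $2n^{-\eta}\le\Delta(n)$ for large $n$, and we are done. Otherwise let $p=1/(n\log n)$ and $\mu=(1-p)\delta_0+p\delta_x$, where $\|x\|=p^{-1/q}$. Then $\mu\in\mathcal P_q$. With $\hat p=\mu_n(\{x\})$ we have $S_k^2(\mu,\mu_n)=p^{-2/q}|\hat p-p|$, and $\E|\hat p-p|=2\E(p-\hat p)_+\ge2p(1-p)^n$. Thus
\[
\Err_{k,q}(n)\ge2n^{-\eta}(\log n)^{-\eta}\Big(1-\frac1{\log n}\Big)\ge(1-\eps)\,2n^{-\eta}
\]
for large $n$. This completes the proof of Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply \eqref{missing} to the set of Lemma \ref{greedy}, with $A=\min\{1,k/d(N)\}I$ on $\R^{d(N)}$. For all $N>n$ and all $k,q$, this gives
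\begin{equation}\label{explicit}
\Err_{k,q}(n)\ge0.48\,(1-n/N)\min\{1,k/d(N)\}.
\end{equation}
For (i), take $c$ from Theorem \ref{main}(a) with $\eps=1/2$. If $k\le c\log n$, use that theorem and Corollary \ref{regular}. If $k>c\log n$, both sides are of order one, by $\Err_{k,q}\le2$ and \eqref{explicit} with $N=2n$.

For the upper bound in (ii), use $\Err_{k,q}\le k\Err_{1,q}$ and Theorem \ref{main} with $k=1$. For the lower bound, take $N=\lceil n\log n\rceil$ in \eqref{explicit}. Then $d(N)\ge2\log n\ge k$ and $0.48/d(N)=(0.24g+o(1))/\log n$.
\end{proof}

\section{Possible Refinements}\label{refine}
Two questions remain open. When $k$ is comparable to $\log n$, we have determined $\Err_{k,q}(n)$ only up to constants. We also do not know whether $\Delta(n)\log n$ has a limit. Narrowing the interval in Theorem \ref{main}(b) from above is tied to a classical problem.

\begin{remark}
Let $\vartheta_d$ be the optimal sphere packing density in $\R^d$. For fixed $k$ and $q>2$,
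\[
\limsup_{n\to\infty}\frac{\log n}k\,\Err_{k,q}(n)=\limsup_{n\to\infty}\Delta(n)\log n\ge\frac2e\limsup_{d\to\infty}\vartheta_d^{2/d}.
\]
\end{remark}
\begin{proof}
The equality follows from Theorem \ref{main}. Take a nearly optimal packing by balls of radius $r=e^{-1/2}\vartheta_d^{1/d}$. Averaging over translations, some unit ball contains at least $\frac12\vartheta_dr^{-d}=\frac12e^{d/2}$ centres. With $A=I/d$ we get $\Delta(\frac12e^{d/2})\ge4r^2/d$, and the claim follows.
\end{proof}

The Cohn--Elkies bound \cite{CE} on $\vartheta_d$ equals $(e/(2\pi)+o(1))^{d/2}$ by \cite[Chapter 1]{OpenAI}. So replacing $\sqrt3/(2e)=0.31859\ldots$ by any number below $1/\pi=0.31830\ldots$ would beat that bound by an exponential factor. An exponential improvement for sphere packings was announced only recently by Zubrilina \cite{Zub}. We do not know whether that method extends to ellipsoids.

\end{document}
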